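# Serving every user near-optimally under abandonment risks: Algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform whose users may abandon it gets one attempt with each of them, and it must learn from other users who are being served at the same time. We ask how well every single user can be served. Users are similar absorbing Markov decision processes with $S$ states, $A$ actions, expected lifetime at most $\tau$ and optimal value at most $B$. They arrive on an arbitrary schedule. We give an algorithm under which, with high probability, each user $u$ loses at most $\tilde O(B\sqrt{SA/N_u}+BS^2A/N_u)$, plus a term for the dissimilarity between users. Here $N_u$ counts the earlier users outside the $\tilde O(\tau)$ busiest time slots. For nondecreasing arrivals, both the leading rate and the lag of one lifetime are optimal up to logarithmic factors, even against algorithms that sacrifice all other users for $u$.

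**Keywords:** Recommendation, Abandonment, Transfer learning, Concurrent reinforcement learning

## 1. Introduction

Consider a subscription service that decides each day what to send to each subscriber. A poor choice may end the subscription, and the lesson then comes too late for that subscriber. It can only help others.

Wang, Xie, Wang and Lui [1] modeled this problem by absorbing Markov decision processes (MDPs). Their model has two defining features: (1) users leave, and (2) many users are present at once. They asked for an algorithm that maximizes the reward of *each* user by transferring data among similar users. Their guarantee is expressed through estimation errors, which depend on visit counts that the analysis does not bound. Thus it remained open how well the users can actually be served. Example 1 shows the difficulty.

**Example 1.** A user becomes profitable only after passing $n$ stages. At each stage, all actions but one cause abandonment. Suppose the platform fixes each user's policy on arrival, as episodic algorithms do. With $N$ users in total, it then needs about $n^2/\log N$ time slots to earn anything, although a user stays for only about $n$ slots. Suppose also that the user base grows exponentially. Then a large share of all users so far is still active, and a regret bound that writes off the active users says little.

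We show that, simultaneously for all users $u$ who share an MDP,

$$\text{loss of }u\ \le\ \tilde O\Big(B\sqrt{SA/N_u}+BS^2A/N_u\Big).$$

For constant or growing arrival rates, $N_u$ is the number of users who arrived more than $\tilde O(\tau)$ slots before $u$. So a user who arrived roughly one lifetime earlier is as useful as a freely chosen experiment, although that user was also served near-optimally. The result extends to users whose MDPs are only similar.

Our framework has two oracles and a filter. The `Explore` oracle proposes actions, and the `Estimate` oracle pools the observations. The filter rejects proposals at random and hands the affected users to a cautious policy. It protects every user from *any* explorer while leaving every user's optimal policy open to exploration. Our explorer passes credit backward between successive waves of users, so waves can start one slot apart.

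Our contributions are: (a) a reduction from per-user guarantees to exploration that loses only logarithmic factors; (b) the RELAY algorithm, which achieves the bound above for every arrival schedule (Theorem 3); and (c) lower bounds on the rate, the lag and the cost of dissimilar transitions (Theorem 4).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the framework, Section 5 instantiates it, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in Appendix A.

## 2. Related works

Abandonment has been modeled by thresholds [2], departing bandits [3] and absorbing MDPs [1]. For users served one after another, regret bounds of the form $\tilde O(B\sqrt{SAN}+BS^2A)$ are known for bounded total reward and for stochastic path problems [4,5]. They control a sum and allow any particular user to lose everything. Liu et al. [6] introduced guarantees for every episode. Their tabular result is sequential and does not have the optimal dependence on the size of the MDP. Our per-user rate sums to the bound of [4,5], plus the cost of the lag.

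Concurrent reinforcement learning was studied in [7–9]. With horizon $H$, Zhang et al. [10] obtain near-optimal regret in $O(H+\log\log N)$ batches, and they show that $\Omega(H/\log_A N)$ batches are necessary. Barnea et al. [11] explore an MDP in $H$ phases with polynomially many agents. Each batch or phase lasts a whole episode, so these methods take about $H$ lifetimes. Ours has a lag of polylogarithmically many lifetimes. Treating overlap as delayed feedback [12,13] gives additive costs that grow at least linearly in $S$. Our additive cost is polylogarithmic in $S$ and $A$. To our knowledge, no earlier work gives the optimal rate to every concurrent user.

Several ideas come from elsewhere. Dereniowski et al. [14] explore deterministic graphs with waves of agents released one step apart. Passing credit back one step at a time is Holland's bucket brigade [15], and our logarithmic potential is related to that of [16]. Pessimistic planning is standard in offline learning [17]. The monotone variance penalty follows [4], and the union bound over doubling histories is inspired by [18]. Our filter takes the place of policy elimination [10]. Two of our lower bounds adapt the combination-lock argument used for batched learning [10].

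## 3. Model and problem formulation

We describe the platform, then the users, and finally the learning problem.

### 3.1. The model overview

Time is divided into slots $t=1,2,\dots$. There are at most $N\ge2$ users, and user $u$ arrives in slot $t_u$. The arrival schedule and the users' MDPs are fixed in advance and unknown. In each slot the platform chooses an action for every active user. It then observes their rewards and transitions, which are conditionally independent across users. The history through slot $t$ is $\mathcal H_t$.

### 3.2. Modeling users by absorbing MDPs

There are a set $\mathcal S$ of $S$ states, an additional absorbing state $O$, and $A\ge2$ actions. Users start at $s_0$, and rewards lie in $[0,1]$. User $u$ has kernel $p_u$, mean reward $r_u$ and optimal expected total reward $V_u^*$. The patience chains of [1] are a special case. Write $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance.

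**Assumption 1** (*Termination*). For every user, policy and starting state, the expected time to abandonment is at most $\tau$. Also $V_u^*\le B$ at all states, where $1\le B\le\tau$.

**Assumption 2** (*Similarity*). For all users $u,v$ and all $(s,a)$, we have $|r_u(s,a)-r_v(s,a)|\le\xi$ and $d(p_u(\cdot|s,a),p_v(\cdot|s,a))\le\zeta$.

One can always take $B=\tau$. Assumption 2 is the similarity notion of [1], with kernels compared in Hellinger distance. The platform knows $N,\tau,B,\xi,\zeta$.

### 3.3. The online learning problem

Let $R_u$ be the total reward earned from user $u$, and define
$$\mathrm{Loss}(u)=V_u^*(s_0)-\mathbb E[R_u\mid\mathcal H_{t_u-1}].$$

**Problem 1.** Given $\delta\in(0,1)$, make $\mathrm{Loss}(u)$ small for all users simultaneously, with probability at least $1-\delta$.

Set
$$H=\lceil2\tau\rceil\lceil\log_2N\rceil,\qquad L=\lceil4\log(2SAHN/\delta)\rceil,\qquad D=2HL^2 .$$
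Let $N_u$ be the number of users who arrive before slot $t_u$, not counting those in the $D$ busiest such slots. The notation $\tilde O$ hides powers of $L$.

**Conventions.** By Markov's inequality, a user survives $H$ steps with probability at most $1/N$. Optimizing only the first $H$ steps therefore costs at most $B/N$, and later actions are arbitrary. In the algorithms and their analysis we divide rewards and $\xi$ by $B$, so that values lie in $[0,1]$.

For an MDP $(p,r)$, let $V_h^*$, $Q_h^*$ and $\pi^*$ be the optimal values and a deterministic optimal policy of the $H$-step problem. The index $h$ is the user's age, and $\Delta_h=V_h^*-Q_h^*$. We often suppress $(s,a)$ and write $pf$ for the mean of $f$ at the next state. All rewards, costs and value functions vanish at $O$, and value functions vanish at age $H+1$.

## 4. General algorithmic framework

We first describe the framework and then state what it requires of its oracles.

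### 4.1. Algorithmic framework design

The framework runs in epochs, and epoch $j$ has accuracy $\eta=\eta_j=2^{-j-5}$. It maintains a *fallback policy* and a *filter* $g_h(s,a)=\exp(-\ell_h(s,a))$.

At the end of an epoch, `Estimate` returns four objects for each $(s,a)$: estimates $\hat p$ and $\hat r$, an uncertainty $\mu\in(0,1]$, and a nonempty compact set $\mathcal C$ of next-state distributions. Imagine that each execution of $(s,a)$ is *marked* with probability $\mu(s,a)$. The optimistic probability of getting a mark through the filter is
$$y_h(s)=\max_a\ g_h(s,a)\Big[\mu+(1-\mu)\max_{p'\in\mathcal C}p'y_{h+1}\Big].\tag{1}$$
The pessimistic values are $\underline V_h=\max_a\underline Q_h$, where $\underline Q_h=0$ if $\mu=1$, and otherwise
$$\underline Q_h=\mathrm{clip}_{[0,1]}(\mathcal T\underline V_{h+1}),\qquad \mathcal Tf=(1-\eta)\hat r+\hat pf-\eta\operatorname{Var}_{\hat p}f-2\mu .\tag{2}$$
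Put $\hat\Delta_h=\underline V_h-\underline Q_h$, $\ w_h=2\eta+3y_h$ and $\Lambda=400L^3$.

**Algorithm 1** (General framework). Start with $\ell\equiv0$ and any fallback policy. In each epoch:

1. `Explore` selects participants among the arriving users and proposes their actions. Other users follow the fallback policy that was in force when they arrived.
2. Execute a proposal $a$ at state $s$ and age $h$ with probability $g_h(s,a)$. Otherwise reject it, and let the user follow the fallback policy from this step on.
3. When all participants have finished, call `Estimate` and compute (1) and (2).
4. Make the fallback policy greedy with respect to $\underline Q$, and update
$$\ell_h(s,a)\leftarrow\ell_h(s,a)+\mathbb 1\{w_h(s)\le\tfrac12\}\,\frac{\hat\Delta_h(s,a)}{\Lambda\,w_h(s)}.\tag{3}$$

Update (3) divides the estimated gap by the local uncertainty. Along an optimal policy, these ratios have only a logarithmic expected sum, however long the user stays.

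### 4.2. General theoretical analysis

**Definition 1.** An epoch is *accurate* for $(p,r)$ if $p(\cdot|s,a)\in\mathcal C(s,a)$ for all $(s,a)$ and, whenever $\mu(s,a)<1$, for all $h$,
$$d^2(\hat p,p)\le\frac{\mu}{200},\qquad|\hat r-r|\le\frac{\eta r}2+\frac\mu{200},\qquad|(\hat p-p)V^*_{h+1}|\le\frac\eta4\operatorname{Var}_pV^*_{h+1}+\frac\mu{200}.$$

**Definition 2.** An epoch is *covering* if $y_1(s_0)\le\eta$.

Write $\varphi_h=V_h^*-\underline V_h$ and $\varepsilon_h=r+p\underline V_{h+1}-\underline Q_h$.

**Lemma 1.** *After an epoch that is accurate for $(p,r)$, we have $0\le\varphi_h\le1$ and*
$$-\tfrac18\operatorname{Var}_p\varphi_{h+1}\ \le\ \varepsilon_h\ \le\ \bar\varepsilon_h:=2\eta r+5\eta\operatorname{Var}_pV^*_{h+1}+\tfrac18\operatorname{Var}_p\varphi_{h+1}+3\mu .$$

The next lemma says that the filter spares the optimal policy.

**Lemma 2.** *Suppose epochs $1,\dots,j$ are accurate for $(p,r)$ and $j+5\le L$. After epoch $j$, for all $h$ and $s$,*
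$$\varphi_h(s)\le16w_h(s),\qquad \mathbb E^{\pi^*}\Big[\sum_{i\ge h}\ell_i(s_i,a_i)\,\Big|\,s_h=s\Big]\le\frac{128jL}{\Lambda}.$$

**Theorem 1.** *Suppose epochs $1,\dots,j$ are accurate for the MDP of user $u$, epoch $j$ is covering, and $j+5\le L$. If $u$ arrives during epoch $j+1$, her $H$-step loss is at most $11\Lambda L\eta_j$, whatever `Explore` proposes.*

The proposals may depend on everything observed during her stay. Hence the explorer can ignore rewards and pursue coverage alone.

## 5. The RELAY algorithm

We now construct the two oracles. For an epoch with accuracy $\eta$, set
$$\beta=10^4L(S+1/\eta),\quad \nu=10^4(\zeta^2/\eta+\xi),\quad \Gamma=130\,\beta SAL/\eta,\quad K=HL .$$
If $H\nu>\eta/60$, the users are too dissimilar for further pooling to help. In that case the epoch has no participants and never ends.

### 5.1. The `Estimate` algorithm

The samples are the executed proposals of the current epoch, ordered by slot and then by user. For each $(s,a)$, let $n$ be the largest power of two not exceeding its current number of samples. Let $\hat p,\hat r$ be the averages of the first $n$ samples, and set $\mu=\min\{1,\beta/n+\nu\}$.

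With no samples, $\mu=1$ and $\mathcal C$ is the whole simplex. Whenever $n$ changes, intersect $\mathcal C$ with the convex set
$$\{p':d(p',\hat p)\le5\sqrt{SL/n}+\zeta\},\tag{4}$$
unless the result is empty. Thus $\mu$ and $\mathcal C$ only shrink during an epoch.

**Lemma 3.** *With probability at least $1-\delta/(2N)$, every set (4) formed in a given epoch contains the kernels of all users, and the epoch is accurate for all users. Moreover, whenever $\mu<1$, any two members of (4) satisfy $d^2\le\mu/50$.*

### 5.2. The `Explore` algorithm

**Waves.** An epoch has $K$ waves of $m=\lceil\Gamma/K\rceil$ participants. Wave $k$ takes arriving users until it is full, say in slot $\sigma_k$. The other users of that slot do not participate, and the next wave opens in slot $\sigma_k+1$. The epoch ends with slot $\sigma_K+H-1$.

**Credits.** The explorer keeps credits $c_h^k(s,a)$ for $s\in\mathcal S$, starting from $c_h^0\equiv\eta/(SAH)$. Write $c_h^k(s)=\sum_ac_h^k(s,a)$. Members of wave $k$ receive independent proposals from
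$$\pi_h^k(a|s)=c_h^{k-1}(s,a)/c_h^{k-1}(s).$$
Each wave also has a virtual mass $x_h^k$ on $\mathcal S$, where $x_1^k$ is the unit mass at $s_0$. The credit picked up per unit of mass is
$$W_h^k(s)=\min\{1,\ c_h^{k-1}(s)/x_h^k(s)\}.$$
It equals $1$ when $x_h^k(s)=0$, and we set $W_h^k(O)=0$ and $W^k_{H+1}\equiv0$.

**Algorithm 2** (Credit update). At the end of slot $\sigma_k+h-1$, all members of wave $k$ have passed age $h$. Let $\mu_h^k$ and $\mathcal C_h^k$ be the current outputs of `Estimate`. Processing older waves first, do the following.

1. Choose kernels $P_h^k(\cdot|s,a)\in\mathcal C_h^k(s,a)$ and set
$$x_{h+1}^k(s')=\sum_{s,a}x_h^k(s)\,\pi_h^k(a|s)\,g_h\,(1-\mu_h^k)\,P_h^k(s'|s,a).$$
For $h<H$, choose them to maximize $\sum_{s'\in\mathcal S}\int_0^{x_{h+1}^k(s')}\min\{1,c_{h+1}^{k-1}(s')/z\}\,dz$. Settle all remaining choices by a fixed rule.
2. With $q_h^k=g_h\big[\mu_h^k+(1-\mu_h^k)\max_{p'\in\mathcal C_h^k}p'W_{h+1}^k\big]$, set
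$$c_h^k(s,a)=\pi_h^k(a|s)\Big[x_h^k(s)\,q_h^k(s,a)+\big(c_h^{k-1}(s)-x_h^k(s)\big)_+\Big].\tag{5}$$

Thus marks create credit, and each wave carries credit one step back toward $s_0$. Step 1 is a convex program with $O(S^2A)$ variables. We assume exact solutions of all convex programs.

The schedule is feasible. The credits $c_h^{k-1}$ are ready after slot $\sigma_{k-1}+h-1$, before any member of wave $k$ acts at age $h$. The credits $c_{h+1}^{k-1}$ are ready after slot $\sigma_{k-1}+h\le\sigma_k+h-1$.

**Theoretical guarantees.** Let $J_k=\sum_{h,s,a}x_h^k\pi_h^kg_h\mu_h^k$ be the virtual probability of a mark in wave $k$.

**Lemma 4.** *Every completed epoch satisfies $\sum_{k=1}^KJ_k\ge Ky_1(s_0)/e-\eta$.*

The number of marks that real users can collect is limited, so $y_1(s_0)$ must be small.

**Theorem 2.** *With probability at least $1-\delta/N$, a given completed epoch is covering and accurate for all users.*

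We call Algorithm 1 with these oracles RELAY. Our main result is stated in the original reward units.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under Assumptions 1 and 2, for every arrival schedule. With probability at least $1-\delta$, RELAY gives every user $u$*
$$\mathrm{Loss}(u)\le C\left[BL^5\sqrt{\frac{SA}{N_u}}+BL^6\,\frac{S^2A}{N_u}+L^4\big(B\sqrt H\,\zeta+H\xi\big)\right].$$

When $\xi=\zeta=0$, the lifetime enters only through logarithms and through the lag $D$.

**Corollary 1.** *Let $\xi=\zeta=0$. On the event of Theorem 3:*

*(a) If at most $\lambda$ users arrive per slot, then $\sum_u\mathrm{Loss}(u)=\tilde O(B\sqrt{SAN}+B\lambda\tau+BS^2A)$.*

*(b) Let $F(t)$ count the arrivals through slot $t$. Suppose the number of arrivals per slot is nondecreasing until the last arrival slot, and $F(t)\le2F(t-D-1)+n_0$ for all $t$. Then $\sum_u\mathrm{Loss}(u)=\tilde O(B\sqrt{SAN}+Bn_0+BS^2A)$.*

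For example, start with one arrival per slot and double the rate every $D+1$ slots. Then $n_0=D+1$, so the exponential growth adds only $\tilde O(B\tau)$ to the sequential regret bound.

## 6. Lower bounds

Let $\kappa=\lceil\log_2(8SN)\rceil$. Let $M_u$ be the number of users who arrive before time $t_u-\tau/24$.

**Theorem 4.** *Suppose $\min\{S,\tau\}\ge4\kappa$. Fix an arrival schedule, an algorithm and a user $u$. Each bound below holds on some instance satisfying Assumptions 1 and 2, with an absolute constant $c>0$. In (a)–(c) all users are identical.*

*(a) $\mathbb E\,\mathrm{Loss}(u)\ge cB\min\{1,\sqrt{SA/(\kappa M_u)}\}$. Also, if $\lambda$ users arrive in each slot until $N\ge\max\{SA,\lambda\tau\}$ have arrived, the expected total loss is at least $c(B\sqrt{SAN/\kappa}+B\lambda\tau)$.*

*(b) Let $S\ge\tau$ and $n=\lfloor\tau/2\rfloor$. If the arrivals through slot $t_u$ occupy fewer than $n/\kappa$ slots, then $\mathbb E\,\mathrm{Loss}(u)\ge cB$.*

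*(c) Let $S$ and $n$ be as in (b). If the algorithm fixes each user's policy on arrival and $t_u\le n^2/(2\kappa)-n$, then $\mathbb E\,\mathrm{Loss}(u)\ge cB$.*

*(d) $\mathbb E\,\mathrm{Loss}(u)\ge cB\min\{1,\sqrt\tau\,\zeta\}$.*

For nondecreasing arrivals, $N_u$ counts the users who arrive before slot $t_u-D$. Part (a) therefore matches the leading term of Theorem 3, up to logarithmic factors in the rate and in the lag. It also matches the first two terms of Corollary 1(a). Part (b) explains why the busiest slots must be discounted. Part (c) shows that without updates during a user's stay, the lag is quadratic in the lifetime. Part (d) matches the dependence on $\zeta$.

## 7. Conclusion

A platform can serve all its similar users at the optimal statistical rate, with a lag of one lifetime, up to logarithmic factors. The filter makes exploration safe for each user, and the credit updates let overlapping waves build on one another.

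Several questions remain. We took the group of similar users and the radii $\xi,\zeta$ as given. We did not optimize the constants or logarithms, and we have not shown that the terms $BS^2A/N_u$ and $H\xi$ are tight. For irregular schedules, our upper and lower bounds count earlier users differently.

## Appendix A. Proofs

### A.1. Elementary inequalities

For distributions $p,p'$, a function $f$ with values in $[0,1]$, and $\theta>0$,
$$|(p'-p)f|\le\theta\operatorname{Var}_pf+(1+1/\theta)\,d^2(p,p'),\qquad \operatorname{Var}_{p'}f\le2\operatorname{Var}_pf+2d^2(p,p').\tag{6}$$
Indeed, with $b=\sqrt{p'}-\sqrt p$ we have $p'-p=2b\sqrt p+b^2$ and $p'\le2p+2b^2$. Apply the first relation to $f-pf$ and use Cauchy–Schwarz. Apply the second to $(f-pf)^2$.

Next let $f_i$ take values in $[0,1]$. Let $T\le H+1$ be a random age such that $\{i<T\}$ is decided before the $i$th transition. From any starting age,
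$$\mathbb E\sum_{i<T}\operatorname{Var}_pf_{i+1}\le\mathbb Ef_T(s_T)+2\,\mathbb E\sum_{i<T}\big(f_i(s_i)-pf_{i+1}\big)_+ .\tag{7}$$
The left side equals $\mathbb E\sum_{i<T}[f_{i+1}(s_{i+1})^2-(pf_{i+1})^2]$. Shift the index of the first term and use $a^2-b^2\le2(a-b)_+$ on $[0,1]$.

Finally, let $X_1,\dots,X_n$ be martingale differences bounded by $1$ in absolute value, with conditional variances $v_i$. For fixed $\theta\in(0,1]$, with probability at least $1-2e^{-L}$,
$$\Big|\sum X_i\Big|\le\theta\sum v_i+L/\theta .\tag{8}$$
This follows from Markov's inequality, since $e^x\le1+x+x^2$ on $[-1,1]$ makes $\exp(\pm\theta\sum X_i-\theta^2\sum v_i)$ a supermartingale.

### A.2. Proof of Lemma 1

Suppose $\mu<1$. Let $V=V^*_{h+1}$, $0\le f\le V$ and $\phi=V-f$. Accuracy and (6) with $\theta=1/16$ give
$$|(\hat p-p)f|\le\tfrac\eta4\operatorname{Var}_pV+\tfrac1{16}\operatorname{Var}_p\phi+\tfrac{18}{200}\mu,\qquad -\tfrac{\mu}{200}\le r-(1-\eta)\hat r\le2\eta r+\tfrac\mu{200}.$$
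The second part of (6), used in both directions, gives
$$\operatorname{Var}_pV\le4\operatorname{Var}_{\hat p}f+2\operatorname{Var}_p\phi+\tfrac\mu{50},\qquad \operatorname{Var}_{\hat p}f\le4\operatorname{Var}_pV+4\operatorname{Var}_p\phi+\tfrac\mu{100}.$$
Since $\eta\le1/64$, these imply
$$-\tfrac18\operatorname{Var}_p\phi\le r+pf-\mathcal Tf\le2\eta r+5\eta\operatorname{Var}_pV+\tfrac18\operatorname{Var}_p\phi+3\mu .\tag{9}$$
Taking $f=V$ shows $\mathcal TV\le Q_h^*$. The operator $\mathcal T$ is monotone on $[0,1]$-valued functions, because its derivative in $f(s')$ is $\hat p(s')[1-2\eta(f(s')-\hat pf)]\ge0$. Backward induction now gives $0\le\underline Q_h\le Q_h^*$, and the upper clipping is inactive.

Apply (9) with $f=\underline V_{h+1}$. Clipping at $0$ preserves both bounds, since $r+pf\ge0$. If instead $\mu=1$, then $0\le\varepsilon_h\le Q_h^*\le1$, and both bounds hold. ∎

Subtracting the definitions of $\Delta_h$ and $\hat\Delta_h$ also gives
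$$\varphi_h(s)-p\varphi_{h+1}=\Delta_h-\hat\Delta_h+\varepsilon_h .\tag{10}$$

### A.3. Proof of Lemma 2

We use induction on $j$. The bound on $\ell$ is trivial for $j=0$.

Run $\pi^*$ from $(h,s)$ without the filter. Before each transition, mark the step with probability $\mu$, as returned in epoch $j$. Let $T$ be the first marked step, with $T=H+1$ if there is none. Put
$$y_h^*(s)=\mathbb P(T\le H),\qquad z_h(s)=\mathbb E\sum_{h\le i<T}\hat\Delta_i .$$

*Step 1: $\eta+y^*\le w$.* Before update (3), the expected remaining sum of $\ell$ under $\pi^*$ is at most $\alpha=1/(3L)$ from every state and age. In particular, each term is at most $\alpha$.

Cut the path into blocks, ending a block as soon as its sum exceeds $2\alpha$. Each block has sum at most $3\alpha$. By Markov's inequality, each is completed with conditional probability at most $1/2$. Hence $\mathbb P(\sum\ell_i>1)\le2^{-L}\le\eta$. Since $p\in\mathcal C$, unrolling (1) along $\pi^*$ gives
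$$y_h(s)\ge\mathbb E\big[\mathbb 1\{T\le H\}e^{-\sum\ell_i}\big]\ge(y_h^*(s)-\eta)/e .$$
This proves the claim.

*Step 2: $\varphi+z\le16\eta+6y^*$.* Let $E=\mathbb E\sum_{i<T}\bar\varepsilon_i$. Along $\pi^*$ we have $\Delta_i=0$, so (10) and Lemma 1 give $\varphi_h+z_h\le E+y_h^*$.

We have $\mathbb E\sum r\le1$ and $\mathbb E\sum_{i<T}\mu\le y_h^*$. Inequality (7) over the whole horizon gives $\mathbb E\sum\operatorname{Var}_pV^*_{i+1}\le2$. With (10), it also gives $\mathbb E\sum_{i<T}\operatorname{Var}_p\varphi_{i+1}\le y_h^*+2E$. Therefore
$$E\le12\eta+3y_h^*+(y_h^*+2E)/8 .$$
Thus $E\le16\eta+5y_h^*$, which proves the claim. With Step 1, it follows that $\varphi\le16w$ and $z+16\eta\le32w$.

*Step 3: the increase of $\ell$.* Let $\psi(z)=\log(1+z/(16\eta))$. By Step 2, $\psi(z_h)\le\log(1/\eta)\le L$. We have $z_h=(1-\mu)(\hat\Delta_h+pz_{h+1})$. Since $\psi$ is concave and $\psi(0)=0$,
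$$(1-\mu)\,p\,\psi(z_{h+1})\le\psi\big(z_h-(1-\mu)\hat\Delta_h\big)\le\psi(z_h)-\frac{(1-\mu)\hat\Delta_h}{z_h+16\eta}.$$
Iterating gives
$$\mathbb E\sum_{h\le i\le\min\{T,H\}}\frac{(1-\mu)\hat\Delta_i}{z_i+16\eta}\le L .\tag{11}$$
Call a step *active* if $w_i(s_i)\le1/2$. At an active step $\mu\le y_i^*\le1/2$, so $\hat\Delta_i/w_i$ is at most $64$ times the summand in (11).

Start a segment at the first active step and end it at the next marked step, which may be the same step. Then repeat on the rest of the path. Every active step lies in a segment. Each segment ends in a mark with conditional probability at most $1/2$, so the expected number of segments is at most $2$. By (11), the expected sum of $\hat\Delta_i/w_i$ over active steps is at most $128L$. Dividing by $\Lambda$ completes the induction. ∎

### A.4. Proof of Theorem 1

Condition on $\mathcal H_{t_u-1}$. Let $y,w,\hat\Delta,\eta$ belong to epoch $j$, and let $g=e^{-\ell}$ be the updated filter. Let $I_h=1$ if, at the start of step $h$, the user is a participant, has not left, and has had no proposal rejected. Otherwise let $I_h=0$.

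The filter only decreases, $p\in\mathcal C$, and $y\le1$. So (1) gives $y_h(s)\ge g_h(s,a)\,py_{h+1}$ for every $a$. Hence $I_hy_h(s_h)$ is a nonnegative supermartingale that starts at or below $\eta$. By the maximal inequality, $M=\max_hI_hw_h(s_h)$ satisfies
$$\mathbb EM\le2\eta+3\int_0^1\min\{1,\eta/x\}\,dx\le8L\eta .$$

Let $T$ be the first age with $I_h=1$ and $w_h(s_h)>1/2$, or $H+1$ if there is none. Then $\mathbb P(T\le H)\le16L\eta$.

Let $Z=\mathbb E\sum_{h<T}\hat\Delta_h$, evaluated at the actions actually played. Fallback actions contribute zero. By (3), a proposal made before $T$ contributes in expectation
$$g\hat\Delta\le\Lambda w\,\ell e^{-\ell}\le\Lambda w\,(1-g).$$
Here $1-g$ is the probability of rejection, and at most one proposal is rejected. Thus $Z\le\Lambda\,\mathbb EM\le8\Lambda L\eta$.

Let $\mathcal V=\mathbb E\sum_{h<T}\operatorname{Var}_p\varphi_{h+1}$, and let $b_h$ be the left side of (10) along the path. Then $\mathbb E\sum_{h<T}b_h=\varphi_1-\mathbb E\varphi_T$. Lemma 1 gives $(-b_h)_+\le\hat\Delta_h+\frac18\operatorname{Var}_p\varphi_{h+1}$. So (7) yields $\mathcal V\le2(\varphi_1+Z+\mathcal V/8)$, that is, $\mathcal V\le\frac83(\varphi_1+Z)$. By (10) again,
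$$\mathbb E\sum_{h<T}\Delta_h\le\varphi_1+Z+\mathcal V/8\le\tfrac43(\varphi_1+Z).$$

The $H$-step loss equals $\mathbb E\sum_h\Delta_h$. The part from age $T$ onward has conditional mean at most $1$. Lemma 2 gives $\varphi_1(s_0)\le80\eta$. The loss is therefore at most $\frac43(80\eta+8\Lambda L\eta)+16L\eta\le11\Lambda L\eta$. ∎

### A.5. Proof of Lemma 3

Fix $(s,a)$ and $n\le NH$. In each slot, reveal the executed actions first and then the outcomes in user order. Each sample then has, conditionally, the law of the user who produces it. Let $\bar p$ be the average of the first $n$ conditional kernels. If fewer than $n$ samples occur, pad the martingales below with zeros.

Apply (8) to the indicator of each next state, for all $\theta\in\{1,\frac12,\frac13,\dots,\frac1n\}$. Choosing $1/\theta=\max\{1,\lceil\sqrt{n\bar p/L}\rceil\}$ gives, in each coordinate,
$$|\hat p-\bar p|\le2\sqrt{\bar pL/n}+L/n .$$
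Considering $\bar p\ge L/n$ and $\bar p<L/n$ separately, we get $(\sqrt{\hat p}-\sqrt{\bar p})^2\le9L/n$. Hence $d(\hat p,\bar p)\le5\sqrt{SL/n}$. For any user's MDP $(p,r)$, convexity of $d^2$ gives $d(\bar p,p)\le\zeta$. So $p$ belongs to (4). If $\mu<1$, the squared radius of (4) is at most $50SL/n+2\zeta^2\le\mu/200$, and its squared diameter is at most $\mu/50$.

Apply (8) to the rewards with $\theta=\eta/2$. Apply (8) and (6) to this user's $V^*_{h+1}$ with $\theta=\eta/12$. We obtain
$$|\hat r-r|\le\frac{\eta r}2+2\xi+\frac{2L}{n\eta},\qquad|(\hat p-p)V^*_{h+1}|\le\frac\eta4\operatorname{Var}_pV^*_{h+1}+\frac{14(L/n+\zeta^2)}\eta .$$
When $\mu<1$, these imply the remaining conditions of Definition 1.

Over all pairs, sample sizes, users and ages, we used (8) at most $SA\cdot NH\cdot4SNH$ times. The failure probability is at most $8S^2AN^2H^2e^{-L}\le\delta/(2N)$. ∎

### A.6. Proof of Lemma 4

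*Growth of credit.* We claim that
$$c_h^k(s,a)\ge c_h^{k-1}(s,a)\,q_h^k(s,a)/W_h^k(s).\tag{12}$$
If $x_h^k(s)\ge c_h^{k-1}(s)$, then (5) gives equality. Otherwise $W_h^k(s)=1$, and (12) follows from $q_h^k\le1$. Since $q_h^k>0$, all credits remain positive.

*Conservation of credit.* The objective in Algorithm 2 has gradient $W_{h+1}^k$ with respect to $x_{h+1}^k$. By first-order optimality, $P_h^k$ maximizes $p'W_{h+1}^k$ over $\mathcal C_h^k$ whenever $x_h^k\pi_h^kg_h(1-\mu_h^k)>0$. Also $(c-x)_+=c-xW$. Summing (5) over $h,s,a$, the terms $\langle x_h^k,W_h^k\rangle$ telescope. Writing $|c^k|$ for the total credit, we get
$$|c^k|=|c^{k-1}|+J_k-W_1^k(s_0).$$
Since $|c^0|=\eta$ and $J_k\le1$,
$$\sum_kJ_k\ge\sum_kW_1^k(s_0)-\eta,\qquad|c^K|\le K+1.\tag{13}$$
A completed epoch has $K\le N$ and $\eta^{-2}\le\Gamma\le N$. So every entry satisfies $c^K/c^0\le(K+1)SAH/\eta\le e^L$.

*Comparison.* Fix the realized data. Consider the auxiliary process that uses the maximizing actions and kernels $p'$ in (1), the filter $g$, and the final mark probabilities $\mu$. It stops at a rejection, at abandonment, or at the first mark. The event $\mathcal M$ that it stops at a mark has probability $y_1(s_0)>0$. Let $T$ be the age of that mark.

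We have $p'\in\mathcal C_h^k$, $\mu\le\mu_h^k$ and $W^k\le1$. So (12) implies
$$W_h^k(s)\ge\frac{c_h^{k-1}(s,a)}{c_h^k(s,a)}\,g_h\big[\mu+(1-\mu)p'W_{h+1}^k\big].$$
Unroll this inequality and apply Jensen's inequality conditionally on $\mathcal M$:
$$\log\frac{y_1(s_0)}{W_1^k(s_0)}\le\mathbb E\Big[\sum_{h\le T}\log\frac{c_h^k(s_h,a_h)}{c_h^{k-1}(s_h,a_h)}\,\Big|\,\mathcal M\Big].$$
The auxiliary process is the same for all $k$. The right sides therefore telescope to at most $HL=K$. So the geometric mean of the numbers $W_1^k(s_0)$ is at least $y_1(s_0)/e$, and the same holds for their arithmetic mean. Now use (13). ∎

### A.7. Proof of Theorem 2

Condition on the history before the epoch. This fixes $g$, and the schedule fixes the waves.

*Transcripts.* For each $(s,a)$ and each power of two $n\le NH$, record whether and in which slot the $n$th sample occurs, and the next-state counts of the first $n$ samples. Call this record the transcript. It determines all of $\pi_h^k,\mu_h^k,\mathcal C_h^k,P_h^k$. Samples can occur in at most $NH$ slots, so the set $\Omega$ of possible transcripts has $\log|\Omega|\le SAL\cdot(S+2)L\le3S^2AL^2$.

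For $\omega\in\Omega$, let $\mathbb P_\omega$ be the law under which participants receive proposals from the fixed policies determined by $\omega$. Under $\mathbb P_\omega$ the participants are independent. On the event that the transcript equals $\omega$, this law agrees with the true one.

For a member $v$ of wave $k$, let $X_v=1-\prod_h(1-\mu_h^k(s_h,a_h))$. The product runs over her executed proposals, and $\mu_h^k$ is determined by $\omega$. Let $Y_v=\mathbb E_\omega X_v$. Since $X_v\in[0,1]$, we have $\mathbb E_\omega e^{-X_v}\le e^{-Y_v/2}$. Apply Markov's inequality under each $\mathbb P_\omega$ and sum over $\omega$. With probability at least $1-e^{-L}\ge1-\delta/(2N)$, the realized transcript satisfies
$$\sum_vY_v\le2\sum_vX_v+2\log|\Omega|+2L .\tag{14}$$

*Counting marks.* The value $\mu_h^k$ is computed after all of wave $k$ has passed age $h$. So the $i$th sample of a pair has $n>i/2$ when it is evaluated, and it contributes at most $2\beta/i+\nu$. Hence
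$$\sum_vX_v\le2\beta SAL+mKH\nu .\tag{15}$$

*Virtual and real marks.* Assume the event of Lemma 3. Let $v$ belong to wave $k$ and have kernel $p$. Define
$$U_h(s)=\sum_a\pi_h^kg_h\big[\mu_h^k+(1-\mu_h^k)P_h^kU_{h+1}\big],$$
so that $U_1(s_0)=J_k$. The same recursion with $p$ in place of $P_h^k$ gives $Y_v$.

Let $f(x)=x+x^2$, which is $3$-Lipschitz on $[0,1]$. If $\mu_h^k<1$, then (6) with $\theta=1/3$ gives
$$f(P_h^kU_{h+1})\le f(pU_{h+1})+\operatorname{Var}_pU_{h+1}+12d^2(p,P_h^k)\le p\,f(U_{h+1})+\mu_h^k .$$
Since $f$ is convex with $f(0)=0$ and $f(1)=2$,
$$f(U_h(s))\le\sum_a\pi_h^kg_h\big[3\mu_h^k+(1-\mu_h^k)\,p\,f(U_{h+1})\big].$$
Backward induction gives $J_k\le f(J_k)\le3Y_v$.

Combining this with Lemma 4, (14) and (15) yields
$$m\big(Ky_1(s_0)/e-\eta\big)\le13\beta SAL+6mKH\nu .$$
We have $K\ge10$, $mK\ge\Gamma$ and $H\nu\le\eta/60$. Therefore $y_1(s_0)\le0.3e\,\eta\le\eta$. ∎

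### A.8. Proofs of Theorem 3 and Corollary 1

A completed epoch $j$ has $4^{j+5}\le\Gamma_j\le N$, so $j+5\le L$. By Theorem 2, with probability at least $1-\delta$, all completed epochs are covering and accurate for all users.

Let $u$ arrive in epoch $j$. By Theorem 1, her normalized $H$-step loss is at most $22\Lambda L\eta_j$. For $j=1$ this bound is trivial. It remains to bound $\eta_j$.

If epoch $j$ has $H\nu>\eta_j/60$, then $\eta_j=O(\sqrt H\zeta+H\xi)$.

Otherwise, call a slot *exceptional* if it closes a wave or is one of the last $H-1$ slots of an epoch. There are at most $L(K+H)\le D$ exceptional slots. Every user who arrives before $t_u$ in another slot belongs to a wave. Each wave has at most $m-1<\Gamma/K$ such members. Since $\Gamma_{i+1}\ge2\Gamma_i$,
$$N_u\le\sum_{i\le j}\Gamma_i\le2\Gamma_j=O\big(SAL^2(S/\eta_j+1/\eta_j^2)\big).$$
Thus $\eta_j=O(L\sqrt{SA/N_u}+L^2S^2A/N_u)$. Undoing the normalization and adding the truncation cost $B/N\le B/N_u$ proves Theorem 3.

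For Corollary 1, let $u$ be the $i$th user to arrive. In case (a), $N_u\ge i-\lambda(D+1)$. In case (b), $N_u=F(t_u-D-1)\ge(i-n_0)/2$. Bound the loss by $B$ when these lower bounds are less than $1$, and sum Theorem 3 over the other users. ∎

### A.9. Proof of Theorem 4

In (a)–(c), the only reward comes from a *paying state*. It yields $B/\tau$ per slot and has abandonment probability $2/\tau$, so its value is $B/2$. Unused states lead directly to $O$.

**(a)** Let $W$ be the largest power of two not exceeding $S/(\kappa+2)$. Then $W\ge\max\{2,S/(4\kappa)\}$. A deterministic binary tree lets the platform send each user into one of $W$ corridors. A corridor has $\kappa$ states, and the user advances with probability $4\kappa/\tau$ per slot under every action. It ends in its own decision state.

At a decision state, each action leads to the paying state with probability $1/2$ and to $O$ otherwise. In instance $i$, one of these $WA$ state–action pairs has probability $1/2+\epsilon$ instead. There are $W(\kappa+2)\le S$ states, and the expected lifetime is at most $\log_2W+\tau/4+1+\tau/2\le\tau$.

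A user crosses a corridor within $\tau/24$ slots with probability at most
$$\binom{\lfloor\tau/24\rfloor}{\kappa}(4\kappa/\tau)^\kappa\le(e/6)^\kappa\le\frac1{8N}.$$
All users spend the same time in the tree. So with probability at least $7/8$, at most $M_u$ outcomes at decision states are seen before the corridor of $u$ is chosen.

Stop the experiment when this corridor is chosen or just before outcome number $M_u+1$, whichever comes first. Let $E_i$ be the event that the corridor containing pair $i$ has been chosen by then. Let $\mathbb P_0$ denote the instance with $\epsilon=0$, and let $n_i$ count the observed outcomes of pair $i$. For $\epsilon\le1/8$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\epsilon^2\mathbb E_0n_i$. By the inequalities of Pinsker and Jensen,
$$\frac1{WA}\sum_i\mathbb P_i(E_i)\le\frac1W+\sqrt{\frac{2\epsilon^2M_u}{WA}} .$$
Suppose $\epsilon\le\frac18\min\{1,\sqrt{WA/M_u}\}$. Averaged over $i$, the wrong corridor is then chosen with probability at least $1-\frac12-\frac{\sqrt2}8-\frac18>\frac16$. So the average loss is at least $B\epsilon/12$. Taking the largest allowed $\epsilon$ proves the first claim.

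For fixed $\epsilon$, the family of instances does not depend on $u$, so these averages can be summed over users. Taking $\epsilon=\frac18\sqrt{WA/N}$ gives total loss $\Omega(B\sqrt{SAN/\kappa})$. Taking $\epsilon=1/8$ and summing over the users with $M_u=0$ gives $\Omega(B\lambda\tau)$.

**(b)** Use a chain of $n$ levels followed by the paying state. At each level, one independently and uniformly chosen action advances the user, and all other actions cause abandonment.

Call a step *fresh* if its level was not tried in an earlier slot. A fresh step succeeds with conditional probability at most $1/2$. So with probability at least $7/8$, no user passes $\kappa$ fresh steps.

Users who arrive together move together, so each level is first tried by the users of a single arrival slot. On the event above, each arrival slot is first at no more than $\kappa$ levels. If $u$ reaches the paying state, then all $n$ levels were first tried by users who arrived no later than $t_u$. This requires at least $n/\kappa$ arrival slots. Hence her average loss is at least $7B/16$.

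**(c)** Use the same random chain. Each policy is now fixed on arrival, although it may react to the user's own history. With probability at least $7/8$, no user passes $\kappa$ levels that were untried when she arrived.

Let $T_i\ge i$ be the first slot in which level $i$ is tried. A user who tries level $i>\kappa$ in slot $T_i$ arrived in slot $T_i-i+1$. On the event above, level $i-\kappa$ was tried before her arrival. So $T_i\ge T_{i-\kappa}+i$, and therefore $T_n\ge n^2/(2\kappa)$. User $u$ earns a reward only if $t_u+n-1\ge T_n$, which the hypothesis excludes. Her average loss is again at least $7B/16$.

**(d)** Use one state with reward $B/\tau$ per slot. Let $\epsilon=\min\{1,\sqrt\tau\zeta/2\}$. One action has abandonment probability $\gamma=1/\tau$, and all others have $\gamma'=(1+\epsilon)^2\gamma\le1/2$. The good action of user $u$ is uniform on $\{1,2\}$, and that of every other user is $1$. Any two kernels satisfy $d^2\le2\gamma\epsilon^2\le\zeta^2$.

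While $u$ stays, her rewards and states are the same in both instances. So the action sequence planned for her survival has the same law in both. For any $h$ actions, her two survival probabilities sum to at most $(1-\gamma)^h+(1-\gamma')^h$. Her average value is therefore at most $\frac B2(1+(1+\epsilon)^{-2})$, while her optimal value is $B$. The average loss is at least $3B\epsilon/8$. ∎
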